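# Learning to coordinate with other learners: A hierarchy of three levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two programs, which may toss coins, each choose 0 or 1 in infinitely many rounds. They "learn" each other if their choices differ only finitely often. We ask whether a learner can learn all other learners. Fix a uniformly recursive collection of blind players (players who ignore their partner) that includes the eventually periodic ones, and call it level 0. Level 1 consists of all programs that learn every level 0 player with probability one. We prove that for every $\varepsilon>0$ some program learns every level 1 player with probability one and every level 0 player with probability at least $1-\varepsilon$. Such programs make up level 2. The risk $\varepsilon$ cannot be removed: a program that takes no risk at level 0 can guarantee nothing at level 1. There is no level 3. We determine, up to closure, the triples of success probabilities that one program can guarantee at the three levels, and their sum never exceeds 2. Level 2 disappears if only boundedly many coins may be tossed, if level 1 players may be uncomputable, or if memory-limited players replace the blind ones.

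## 1 Introduction

Nora has moved to a village with two cafés, and hopes to take breakfast in the same one as her neighbor Ivan. They never discuss the matter. If Ivan is a creature of habit, she should watch him, guess his routine, and adopt it. But Ivan may be as eager as she is, and may be watching her. Then their first mornings could go like this:

| | | | | | |
|---|---|---|---|---|---|
| Nora: | east | west | east | west | east |
| Ivan: | west | east | west | east | west |

One of them must stand firm until the other catches up. Nora does not know how long that will take. And if she stands firm forever against a creature of habit, she loses a partner she could have had. Can she succeed with both kinds of neighbor? If so, can anyone succeed with all three kinds, hers included?

[Montagna & Osherson, 1999] gave such encounters a recursion-theoretic form. They showed that every uniformly recursive collection of total players can be learned, and they constructed two societies that cannot be learned together. [Case *et al.*, 2005] showed that coin tosses enlarge the family of learnable collections. These results leave open the situation that motivates the paradigm, in which all that is known about the partner is that he too is a successful learner. Such partners cannot be listed effectively, and no single computable function bounds the time they need to adapt.

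We settle this case for learners of a *culture*, by which we mean a uniformly recursive collection of blind players that includes the eventually periodic ones. The culture is level 0. The programs that learn all its members with probability one form level 1. We prove three things.

* For each $\varepsilon>0$, one program learns every level 1 player with probability one, while failing with each member of the culture with probability at most $\varepsilon$. It knows nothing of its partner's method or speed.
* With $\varepsilon=0$ the picture reverses. Every program that is sure to learn the culture has level 1 partners with whom its chance of success is as small as we please.
* The ascent stops here. Any two of the three levels can be learned together with probability close to one, but on all three no program guarantees even $2/3$. We find the exact trade-off.

We also show that the first result needs unboundedly many coin tosses and computable partners, and that it fails when the culture is replaced by the memory-limited players. The last fact gives a form of uncooperativeness that resists randomization. The two societies built by Montagna and Osherson do not resist it. Their members turn constant once the partner leaves one designated sequence of moves, so both societies are learned with probability one by repeating a move after agreement and tossing a coin after disagreement.

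Hierarchies of this shape are familiar from [Stahl & Wilson, 1995] and [Camerer *et al.*, 2004], and [Sriraman *et al.*, 2026] train agents against populations drawn from levels 0 and 1 of such a hierarchy. Our levels are defined by competence alone, and contain every program with the required competence. The tension between teaching and learning is studied in [Schipper, 2022], and [Leshno & Sudan, 2013] give conditions under which randomization leads to eventual coordination. Closest to our negative results is [Loftin & Oliehoek, 2022]. They show that no algorithm has vanishing regret against all partners in a class they call open-ended, using partners who outlast the algorithm's patience or exploit its commitment. Section 4 develops this idea for exact coordination, with a partner who must be computable and must learn a prescribed collection. Our positive result combines a randomized experiment with the "fireworks" method of [Kautz, 1991], as presented in [Rumyantsev & Shen, 2014] and [Bienvenu & Patey, 2017].

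The next section gives the paradigm and the main theorem. Sections 3 to 5 prove its three parts, and Section 6 examines its hypotheses.

## 2 The paradigm

### 2.1 Notation

$N$ is the set of natural numbers, and *BISEQ* is the set of finite binary sequences. For a sequence $s$, we write $s(i)$ for its entry in position $i$ (counting from 0) and $s[i]$ for its first $i$ entries. Concatenation is written $*$, and $w^\omega$ is the infinite repetition of the word $w$. We fix an acceptable ordering $\varphi_e$ of the partial recursive functions.

### 2.2 Players and learnability

The definitions in this subsection come from [Montagna & Osherson, 1999].

(1) DEFINITION: A *player* is a partial function from *BISEQ* to $\{0,1\}$. The game between players $a$ and $b$ produces two *rows*, given by

$$R\langle a,b\rangle(n)=a(R\langle b,a\rangle[n]),\qquad R\langle b,a\rangle(n)=b(R\langle a,b\rangle[n]).$$

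Round $n$ is a *clash* if both moves are defined and they differ. We say that $a$ *learns* $b$ if both rows are infinite and there are only finitely many clashes. It learns a collection if it learns each member.

Learning is symmetric. Players are partial recursive unless we say otherwise.

(2) DEFINITION:

(a) A total player is *blind* if its move depends only on the length of its input. We identify it with its row. $\mathcal P$ is the collection of eventually periodic blind players.

(b) Two total players are *finite variants* if they differ on only finitely many inputs.

(c) A collection of players is *uniformly recursive* if it can be listed as $d_0,d_1,\dots$ with a program for $d_i$ computable from $i$.

Notice that a finite variant of a blind player need not be blind. It may react to its partner during the early rounds. We use one result of [Montagna & Osherson, 1999], their Proposition (6).

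(3) FACT: Every uniformly recursive collection of total players is learned by some total player.

### 2.3 Probabilistic players

(4) DEFINITION: A *probabilistic player* $F$ is an oracle machine which, given an infinite sequence $X$ of fair coin tosses, computes a partial function $F^X$ from *BISEQ* to $\{0,1\}$. It is *total* if $F^X$ is total for every $X$. For probabilistic players $F,G$, we write $\Pr(F\text{ learns }G)$ for the probability that $F^X$ learns $G^Y$, with $X$ and $Y$ independent. The *guarantee* of $F$ on a collection $\mathcal A$ is

$$\mathit{guar}(F,\mathcal A)=\inf_{G\in\mathcal A}\Pr(F\text{ learns }G).$$

Ordinary players count as probabilistic players who ignore their coins. For $\tau,\sigma$ of equal length, say that $G^Y$ *answers $\tau$ with $\sigma$* if $G^Y(\tau[i])=\sigma(i)$ for all $i<\mathit{length}(\tau)$. Let $\mu_G(\tau,\sigma)$ be the probability of this event. It can be approximated effectively from below. If $G^Y$ is total for almost every $Y$, then $\sum_\sigma\mu_G(\tau,\sigma)=1$, and so $\mu_G$ is computable.

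(5) LEMMA: Suppose that $\mathit{guar}(G,\mathcal P)=1$. Then for almost every $Y$, the function $G^Y$ is total, and it learns every total partner (computable or not) whose row in their game is eventually periodic.

*Proof:* Since $\mathcal P$ is countable, for almost every $Y$ the function $G^Y$ learns all of $\mathcal P$. Every finite sequence begins a member of $\mathcal P$, so $G^Y$ is total. If its partner's row is $s\in\mathcal P$, then its own row is the same as in its game with the blind player $s$. ■

### 2.4 The three levels

A *culture* is a uniformly recursive collection of blind players that includes $\mathcal P$. Examples are $\mathcal P$ itself and the primitive recursive sequences. We fix a culture $\mathcal C$ for the rest of the paper.

(6) DEFINITION:

(a) $\mathcal L_0=\mathcal C$.

(b) $\mathcal L_1$ is the collection of probabilistic players $G$ with $\mathit{guar}(G,\mathcal L_0)=1$.

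(c) $\mathcal L_2(\varepsilon)$ is the collection of probabilistic players $F$ with $\mathit{guar}(F,\mathcal L_1)=1$ and $\mathit{guar}(F,\mathcal L_0)\ge1-\varepsilon$.

Level 1 contains every player who learns $\mathcal C$ by enumeration, in whatever order and with whatever delays. It also contains every Bayesian who samples his move from a computable prior that gives positive probability to each member of $\mathcal C$. Our main result is as follows.

(7) THEOREM: Let $0<\varepsilon<1$.

(a) $\mathcal L_2(\varepsilon)$ contains a total probabilistic player.

(b) If $\mathit{guar}(H,\mathcal L_0)=1$ then $\mathit{guar}(H,\mathcal L_1)=0$. Indeed, for each $\delta>0$ there is a total deterministic player $g$ that learns $\mathcal C$ and has $\Pr(H\text{ learns }g)\le\delta$.

(c) Let $q_0,q_1,q_2\in[0,1]$. The following are equivalent.

* For each $\delta>0$ there is a probabilistic player whose guarantees on $\mathcal L_0,\mathcal L_1,\mathcal L_2(\varepsilon)$ are at least $q_0-\delta$, $q_1-\delta$, $q_2-\delta$, respectively.
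* $(1-\varepsilon)q_0+q_1+q_2\le2-\varepsilon$ and $\varepsilon q_1+q_2\le1$.

The first inequality implies $q_0+q_1+q_2\le2$. It also shows that the least of the three guarantees is at most $(2-\varepsilon)/(3-\varepsilon)$, which is less than $2/3$. One might hope to build a taller hierarchy by distributing the risks differently. This cannot be done with risks of at most $1/3$.

(8) COROLLARY: Let $\varepsilon_1,\varepsilon_2,\varepsilon_3\in[0,1/3]$. Put $\mathcal K_0=\mathcal C$, and let $\mathcal K_{j+1}$ consist of the probabilistic players whose guarantee on $\mathcal K_0\cup\dots\cup\mathcal K_j$ is at least $1-\varepsilon_{j+1}$. Then $\mathcal K_2$ is nonempty if and only if $\varepsilon_1=0<\varepsilon_2$. In that case $\mathcal K_3$ is empty.

*Proof:* If $\varepsilon_1>0$ then $\mathcal K_1$ includes both $\mathcal L_1$ and $\mathcal L_2(\varepsilon_1)$. A member of $\mathcal K_2$ would then guarantee $2/3$ on all three levels, contrary to (7)c. If $\varepsilon_1=\varepsilon_2=0$ then $\mathcal K_2$ is empty by (7)b. If $\varepsilon_1=0<\varepsilon_2$ then $\mathcal K_1=\mathcal L_1$ and $\mathcal K_2\supseteq\mathcal L_2(\varepsilon_2)$. So $\mathcal K_2$ is nonempty by (7)a, and $\mathcal K_3$ is empty by (7)c. ■

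## 3 A player who learns all learners

Part (a) of the theorem follows from the next proposition, taking for $f$ a total player who learns $\mathcal C$. The opening word $u$ will be needed in Section 5.

(9) PROPOSITION: Let a total player $f$, a word $u\in\mathit{BISEQ}$, and $\varepsilon>0$ be given. There is a total probabilistic player $F$, whose row always begins with $u$, such that:

(a) $\Pr(F\text{ learns }z)\ge1-\varepsilon$ for every blind player $z$ that $f$ learns;

(b) $\Pr(F\text{ learns }G)=1$ for every probabilistic player $G$ with $\mathit{guar}(G,\mathcal P)=1$.

The idea is for $F$ to behave like $f$, but now and then to propose a random routine of its own. If the partner is seen to adopt the routine, $F$ keeps to it forever. A blind partner can appear to adopt it only by luck. The difficulty is to know when to look. For a computable partner some program computes a suitable moment, but $F$ does not know which program, and waiting for the wrong one may take forever. The fireworks method makes this second risk small too.

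(10) CONSTRUCTION: Choose $c\ge1$ with $2^{2-c}\le\varepsilon$. There is one *test* for each $r\in N$. Fix a recursive function $e(r)$ that takes every value infinitely often, and a recursive list in which every test appears infinitely often. Test $r$ has size $k_r=r+c$. It owns a *cap* $m_r\in\{1,\dots,2^{k_r}\}$ and a *word* $w_r\in\{0,1\}^{k_r}$. All caps and words are uniform and independent, and each is drawn when first needed.

$F$ begins by playing $u$. After that it *follows*, which means that it plays $f(\sigma)$, where $\sigma$ is the partner's row so far. After each clash in a round in which it follows, $F$ calls the next test $r$ on the list. Let $t$ be the number of rounds played, $\tau$ the row of $F$, and $\sigma$ the row of the partner.

(a) The call has no effect if $r$ has already had its trial. It also has no effect if $r$ has asked a question before, and its latest question is not answered within $t$ steps of computation.

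(b) Otherwise $r$ asks a new *question*, namely the computation of $\varphi_{e(r)}(\tau,\sigma,k_r)$. If this is not its $m_r$th question, $F$ goes on following.

(c) If it is the $m_r$th question, the *trial* of $r$ begins. Starting in round $t$, $F$ plays $w_r^\omega$, and performs one step of the computation per round. If the answer is $n$, the *window* of the trial consists of rounds $t+n,\dots,t+n+k_r-1$. $F$ continues until it has the answer and the window has been played. If the window contains a clash, the trial ends and $F$ resumes following.

(d) If the window contains no clash, or if the answer never comes, $F$ keeps playing $w_r^\omega$ forever. The trial is then called *endless*.

Each move requires finitely many steps and coin tosses, so $F$ is total.

*Proof of Proposition (9)a:* Let $z$ be blind and learned by $f$. When $F$ follows in round $t$, it plays $f(z[t])$. Hence only finitely many clashes occur while it follows, and there are only finitely many trials. So $F$ learns $z$ unless some trial is endless. We bound the two ways in which the trial of $r$ can be endless.

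First, fix all caps and words except $w_r$. The game before the trial of $r$ does not depend on $w_r$. Nor, therefore, does the position of the window, if there is one. The window uses each position of $w_r$ exactly once, so exactly one value of $w_r$ agrees with $z$ throughout it. Thus the probability of a window without a clash is at most $2^{-k_r}$.

Second, fix all caps and words except $m_r$. Suppose that with $m_r=m$ the trial of $r$ takes place and its question has no answer. Let $m'>m$. The games with caps $m$ and $m'$ are identical until $r$ asks its $m$th question. Since that question has no answer, clause (10)a prevents $r$ from asking another. So with cap $m'$ the test never comes to trial. It follows that at most one of the $2^{k_r}$ caps leads to a trial with no answer.

Altogether, the probability of an endless trial is at most $\sum_r2\cdot2^{-k_r}=2^{2-c}\le\varepsilon$. ■

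*Proof of Proposition (9)b:* Let $\mathit{guar}(G,\mathcal P)=1$. By Lemma (5), $\mu_G$ is computable. Let $\tau,\sigma$ have length $t$, and let $k\ge1$. Choose $w\in\{0,1\}^k$ uniformly, and let $G$ play against the blind player $\tau*w^\omega$. Write $\beta(n)$ for the probability that the row of $G$ begins with $\sigma$ and that rounds $t+n,\dots,t+n+k-1$ contain no clash. This number is computable from $\tau,\sigma,k,n$. Since $G$ learns each $\tau*w^\omega$ with probability one, $\beta(n)$ tends to $\mu_G(\tau,\sigma)$. Hence there is an index $e$ such that, whenever $\mu_G(\tau,\sigma)>0$, the computation $\varphi_e(\tau,\sigma,k)$ halts with a value $n$ satisfying

(11) $\qquad\beta(n)>\tfrac12\,\mu_G(\tau,\sigma).$

Call test $r$, and its trial, *informed* if $e(r)=e$.

We claim that with probability one there are only finitely many informed trials. Condition on the event that the $j$th informed trial is that of test $r$, and begins when the rows are $\tau$ and $\sigma$. We may assume that this event has positive probability. It is the intersection of two conditions. One concerns the coins of $F$ and does not involve $w_r$. The other is that $G^Y$ answers $\tau$ with $\sigma$. Given the event, then, $w_r$ is uniform and independent of $Y$, and $Y$ is conditioned only on answering $\tau$ with $\sigma$. By (11), the window is free of clashes with conditional probability greater than $1/2$, and in that case there is no further trial. So the probability of at least $j+1$ informed trials is at most $2^{-j}$. This proves the claim.

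Now discard three null events: that there are infinitely many informed trials, that $Y$ violates Lemma (5), and that $G^Y$ answers some $\tau$ with a $\sigma$ for which $\mu_G(\tau,\sigma)=0$. Suppose that $F^X$ does not learn $G^Y$. Then no trial is endless, since otherwise the row of $F$ would be eventually periodic. There must therefore be infinitely many clashes in rounds in which $F$ follows. So every test is called infinitely often. Every question of an informed test has an answer, so every informed test reaches its cap and comes to trial. This gives infinitely many informed trials, a contradiction. ■

## 4 The price of infallibility

We now build partners who learn a prescribed collection and yet keep clashing with a given probabilistic player $H$. The construction serves for all of our negative results. It does not require $H$ to be total.

### 4.1 Foils

(12) Definition: Let $\mathcal D$ and $\mathcal E$ be collections of total players. We say that $\mathcal E$ *foils* $\mathcal D$ if for every finite $\mathcal D'\subseteq\mathcal D$ there is $x\in\mathcal E$ such that no member of $\mathcal D'$ learns any finite variant of $x$.

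(13) LEMMA: $\mathcal P$ foils every collection of blind players.

*Proof:* $\mathcal P$ contains infinitely many sequences of which any two differ infinitely often. A blind player agrees almost everywhere with at most one of them. So one of them, say $x$, differs infinitely often from each member of $\mathcal D'$. The row of any finite variant of $x$ agrees with $x$ almost everywhere. ■

(14) PROPOSITION: Let $\mathcal D$ be a uniformly recursive collection of total players, and let $\mathcal E$ foil $\mathcal D$. Suppose that the probabilistic player $H$ learns every finite variant of every member of $\mathcal E$ with probability at least $p$. Then for each $\delta>0$ there is a total player $g$ such that:

(a) $g$ learns $\mathcal D$;

(b) with probability at least $p-\delta$, the game between $H$ and $g$ has infinitely many clashes.

The proof relies on a definition and a lemma. Let $d_0,d_1,\dots$ list $\mathcal D$. A *table of depth $t$* is a function into $\{0,1\}$ defined on the sequences of length less than $t$. It can play $t$ rounds against any player.

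(15) DEFINITION: Let $b$ be a table of depth $s$, and let $a$ be an extension of $b$ of depth $t>s$. We say that $a$ *works at stage $j$* for the coin sequence $X$ if:

(a) the game between $H^X$ and $a$ lasts $t$ rounds;

(b) one of the rounds $s,\dots,t-1$ is a clash;

(c) for each $i\le j$, the first $t$ moves of $H^X$ differ from $R\langle d_i,a\rangle[t]$.

(16) LEMMA: Let a table $b$, a stage $j$, and $\rho<p$ be given. Under the hypotheses of Proposition (14), some extension of $b$ works at stage $j$ with probability greater than $\rho$. If $b$ is blind and $\mathcal E=\mathcal P$, it suffices to assume that $\mathit{guar}(H,\mathcal P)\ge p$, and the extension can be taken blind.

*Proof:* Choose $x\in\mathcal E$ such that none of $d_0,\dots,d_j$ learns a finite variant of $x$. Choose $k$ with $p-2^{-k}>\rho$. For $y\in\{0,1\}^k$, let $x_y$ agree with $b$ on inputs of length less than $s$, play $y$ in the next $k$ rounds, and agree with $x$ on all longer inputs. It is a finite variant of $x$.

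For a given $X$, there is at most one $y$ such that $H^X$ matches $x_y$ in all of those $k$ rounds. For, each move of $H^X$ is determined by the earlier letters of $y$, and must equal the next one. So for some $y$ the probability of such a match is at most $2^{-k}$. With probability greater than $\rho$, then, $H$ learns $x_y$ and clashes with it in one of the $k$ rounds.

For such $X$, the row of $H^X$ differs from $R\langle d_i,x_y\rangle$ for each $i\le j$. Otherwise the two games would have the same rows, and $d_i$ would learn $x_y$. Hence the restriction of $x_y$ to depth $t$ works for $X$ at all sufficiently large $t$. By countable additivity, one of these restrictions works with probability greater than $\rho$.

If $b$ is blind and $x\in\mathcal P$, then every $x_y$ belongs to $\mathcal P$. This gives the last sentence of the lemma. ■

### 4.2 Construction of the partner

*Proof of Proposition (14):* Choose rationals $\gamma>0$ and $\rho$ with $p-\delta+2\gamma<\rho<p$. We define $g$ in stages. At the start of stage $j$ it is a table of depth $t_j$, where $t_0=0$. The *rank* of a sequence $\sigma$ of length $t_j$ is the least $i\le j$ such that $\sigma=R\langle d_i,g\rangle[t_j]$, and is infinite if there is no such $i$. Each finite rank belongs to at most one $\sigma$.

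For an extension $a$ of the current table, let $\pi(\sigma)$ be the probability that $a$ works at stage $j$ and the row of $H$ begins with $\sigma$. These numbers can be approximated effectively from below. By Lemma (16), an effective search finds an extension $a$ and rationals $\pi'(\sigma)$ with

$$0\le\pi'(\sigma)\le\pi(\sigma)\quad\text{and}\quad\sum_\sigma\pi'(\sigma)>\rho.$$

Let $t_{j+1}$ be the depth of $a$. Call $\sigma$ *spared* if its rank $i$ is finite and $\pi'(\sigma)<\gamma2^{-i}$. For $t_j\le\mathit{length}(\tau)<t_{j+1}$, define $g(\tau)$ by two cases.

*Case 1:* $\tau[t_j]$ is not spared. Then $g(\tau)=a(\tau)$.

*Case 2:* $\tau[t_j]$ is spared, and has rank $i$. Then $g(\tau)=d_i(\xi)$, where $\xi$ is the sequence of earlier moves of $g$ in response to $\tau$. In other words, $g$ plays the move that $d_i$ would be about to play.

The player $g$ so defined is total and recursive.

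To verify (14)b, note that the spared sequences contribute at most $\sum_i\gamma2^{-i}=2\gamma$ to $\sum_\sigma\pi'(\sigma)$. So with probability greater than $\rho-2\gamma$, the table $a$ works and the first $t_j$ moves of $H$ form a sequence that is not spared. In that event the games of $H$ with $a$ and with $g$ coincide for $t_{j+1}$ rounds, and there is a clash during stage $j$. This bound holds for every $j$. By Fatou's lemma, with probability at least $\rho-2\gamma>p-\delta$ there is a clash during infinitely many stages.

To verify (14)a, let $d\in\mathcal D$, and put $s=R\langle d,g\rangle$. Let $i$ be least with $R\langle d_i,g\rangle=s$. For all large $j$, the rank of $s[t_j]$ is $i$. Consider such a $j$ for which $s[t_j]$ is not spared. Let $A_j$ be the event that, in the game with $g$, the row of $H$ has length at least $t_{j+1}$ and begins with $s[t_j]$ but not with $s[t_{j+1}]$. By Case 1, $g$ agrees with the table $a$ of stage $j$ on the extensions of $s[t_j]$ of length less than $t_{j+1}$. In particular $R\langle d_i,a\rangle[t_{j+1}]=s[t_{j+1}]$. So (15)c yields

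$$\Pr(A_j)\ge\pi'(s[t_j])\ge\gamma2^{-i}.$$

The events $A_j$ are pairwise disjoint, so there are only finitely many such $j$. From some stage on, Case 2 applies with rank $i$, and $g$ plays the moves of $s$. Thus $g$ learns $d$. ■

*Proof of Theorem (7)b:* Suppose that $\mathit{guar}(H,\mathcal C)=1$. Against a total partner, a finite variant of a member of $\mathcal P$ has an eventually periodic row. By Lemma (5), $H$ learns every such variant with probability one. Apply Proposition (14) with $\mathcal D=\mathcal C$, $\mathcal E=\mathcal P$ and $p=1$, as Lemma (13) permits. ■

## 5 The trade-off among the levels

We turn to part (c) of the theorem. Let $f$ be a total player who learns $\mathcal C$. Let $\mathcal V$ be the collection of all finite variants of members of $\mathcal P$.

### 5.1 The inequalities are sufficient

Take one player from each level.

* The constant 0 player belongs to $\mathcal L_0$. By the symmetry of learning, it guarantees 1 on $\mathcal L_1$ and at least $1-\varepsilon$ on $\mathcal L_2(\varepsilon)$.
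* The player $f$ belongs to $\mathcal L_1$. It guarantees 1 on $\mathcal L_0$ and, by symmetry, 1 on $\mathcal L_2(\varepsilon)$.
* By (7)a there is a player who guarantees 1 on $\mathcal L_1$ and at least $1-\eta$ on $\mathcal L_0$, for any $\eta>0$.

Choosing among them with probabilities $\lambda_0,\lambda_1,\lambda_2$ gives guarantees of at least

$$1-\lambda_0-\eta,\qquad1-\lambda_1,\qquad(1-\varepsilon)\lambda_0+\lambda_1$$

on the three levels. Suppose that $q_0,q_1,q_2$ satisfy the inequalities of (7)c. Put $\lambda_1=1-q_1$, $\lambda_0=\min(1-q_0,q_1)$ and $\lambda_2=q_1-\lambda_0$. The first two guarantees are then at least $q_0-\eta$ and $q_1$. The third is either $2-\varepsilon-(1-\varepsilon)q_0-q_1$ or $1-\varepsilon q_1$, so it is at least $q_2$. It remains to take $\eta$ small and to approximate the weights by dyadic rationals. ■

### 5.2 The inequalities are necessary

Let $H$ be a probabilistic player, and let $p_0,p_1,p_2$ be its guarantees on $\mathcal L_0,\mathcal L_1,\mathcal L_2(\varepsilon)$. Since the inequalities define a closed set, it suffices to show that $p_0,p_1,p_2$ satisfy them. Fix a dyadic rational $\varepsilon'$ with $0<\varepsilon'<\varepsilon$. For each word $u$, let $F_u$ be given by Proposition (9) for $f$ and $u$, with risk $(\varepsilon-\varepsilon')/2$.

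(17) LEMMA: $\varepsilon p_1+p_2\le1$.

*Proof:* For $v\in\mathcal V$, consider the player who acts as $v$ with probability $\varepsilon'$, and otherwise as $F_\emptyset$. By Lemma (5) and Proposition (9), it belongs to $\mathcal L_2(\varepsilon)$. Hence

$$\varepsilon'\cdot\Pr(H\text{ does not learn }v)\le1-p_2.$$

So $H$ learns every member of $\mathcal V$ with probability at least $p=1-(1-p_2)/\varepsilon'$. Proposition (14), with $\mathcal D=\mathcal C$ and $\mathcal E=\mathcal P$, gives $p_1\le1-p$. (This is trivial if $p\le0$.) Thus $\varepsilon'p_1+p_2\le1$. Now let $\varepsilon'$ tend to $\varepsilon$. ■

The other inequality reflects the fact that a player who follows the culture can be shown not to be blind. Once a level 2 partner has shown this, he is free to behave like any member of $\mathcal V$.

(18) LEMMA: $(1-\varepsilon)p_0+p_1+p_2\le2-\varepsilon$.

*Proof:* Let $\delta>0$, and choose $k$ with $2^{-k}\le(\varepsilon-\varepsilon')/2$. For each $w\in\{0,1\}^k$, the player $H$ learns $w^\omega$ with probability at least $p_0$. So there is $n$ such that, for every such $w$, with probability at least $p_0-\delta$ it matches $w^\omega$ in all of the rounds $n,\dots,n+k-1$. Put $\ell=n+k$ and $u_w=w^\omega[\ell]$.

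An *examination* consists in choosing $w$ uniformly, playing $u_w$, and tossing a coin whose probability of heads is $\varepsilon'$. The partner is *accepted* if he matches the last $k$ moves of $u_w$ or the coin shows heads. A blind partner is accepted with probability at most $\varepsilon'+2^{-k}$. The probability $\alpha$ that $H$ is accepted satisfies

(19) $\qquad\alpha\ge\varepsilon'+(1-\varepsilon')(p_0-\delta).$

For $v\in\mathcal V$, define a probabilistic player $G_v$. It begins with an examination. If the partner is accepted, it plays $v$ as if the game started afresh in round $\ell$. Otherwise it continues as $F_{u_w}$, with new coins. We check that $G_v\in\mathcal L_2(\varepsilon)$. It fails with a member of $\mathcal C$ with probability at most

$$\varepsilon'+2^{-k}+(\varepsilon-\varepsilon')/2\le\varepsilon.$$

Against a member of $\mathcal L_1$, its game is either the game of $F_{u_w}$ or a game in which its own row is eventually periodic. Both succeed with probability one, by Proposition (9)b and Lemma (5).

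Next define a probabilistic player $H'$. It privately simulates an examination of $H^X$. If the simulation halts and $H^X$ is accepted, it responds to input $\tau$ with $H^X(u_w*\tau)$. Otherwise it diverges. Then $H'$ learns $v$ exactly when $H$ is accepted by $G_v$ and learns $G_v$. So for every $v\in\mathcal V$,

$$\Pr(H'\text{ learns }v)\ge p_2+\alpha-1.$$

Let $\mathcal D$ consist of the members of $\mathcal C$ with their first $\ell$ entries deleted. Apply Proposition (14) to $H'$, $\mathcal D$ and $\mathcal E=\mathcal P$. We obtain a total player $g$ who learns $\mathcal D$, and who clashes infinitely often with $H'$ with probability at least $p_2+\alpha-1-\delta$.

Finally, let $G^*$ choose $w$ uniformly, play $u_w$, and then play $g$ as if the game started afresh. Since $g$ learns $\mathcal D$, we have $G^*\in\mathcal L_1$. Whenever $H'$ clashes infinitely often with $g$, the player $H$ (with the same $X$ and $w$) clashes infinitely often with $G^*$. Therefore

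$$p_1\le2-p_2-\alpha+\delta.$$

Substitute (19), then let $\delta$ tend to 0 and $\varepsilon'$ tend to $\varepsilon$. ■

This completes the proof of Theorem (7).

## 6 What level 2 depends on

By Theorem (7)a, the guarantees on levels 0 and 1 can have a sum arbitrarily close to 2. A sum of 1 is available without any ingenuity, by tossing a coin to choose between a learner of the culture and the constant 0 player. We now describe three changes to the paradigm, each of which makes this coin toss optimal.

### 6.1 Memory-limited players

Following [Montagna & Osherson, 1999], call a total player *$n$ memory-limited* if, on inputs of length at least $n$, its move depends only on the last $n$ entries. Let $\mathcal M$ be the collection of players who are $n$ memory-limited for some $n$. Let $\mathcal M^*$ be the collection of total players who learn $\mathcal M$.

(20) PROPOSITION: For every probabilistic player $H$,

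$$\mathit{guar}(H,\mathcal M)+\mathit{guar}(H,\mathcal M^*)\le1.$$

*Proof:* Each member of $\mathcal M$ is specified by a finite table, so $\mathcal M$ is uniformly recursive. It is also closed under finite variants. By Proposition (14), it suffices to show that $\mathcal M$ foils itself.

Any finite subset of $\mathcal M$ consists of $n$ memory-limited players for a single $n$. Take a cyclic word in which every binary word of length $n+1$ occurs exactly once [de Bruijn, 1946]. Let $x\in\mathcal M$ read the last $n+1$ moves of its partner, and play the letter that follows them in the cyclic word. (On shorter inputs it plays 0.) Suppose that an $n$ memory-limited player $d$ learns a finite variant of $x$. Then the common tail of their rows runs around the cyclic word. It therefore contains both $0^n0$ and $0^n1$ infinitely often. But $d$ always makes the same move after seeing $0^n$, a contradiction. ■

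So the memory-limited players and their learners form two camps that randomization cannot reconcile. Neither collection is defined by diagonalization.

### 6.2 Bounded randomness and uncomputable partners

Say that $H$ *tosses boundedly many coins* if there is $m$ such that $H^X$ depends only on $X[m]$. [Case *et al.*, 2005] show that even such players can learn collections that no deterministic player learns. For our problem they gain nothing over a lottery between leading and following.

(21) PROPOSITION: Let $H$ be a probabilistic player, let $p=\mathit{guar}(H,\mathcal C)$, and let $\delta>0$.

(a) There is a total player $g$, possibly uncomputable, who learns $\mathcal C$ and has $\Pr(H\text{ learns }g)\le1-p+\delta$.

(b) If $H$ tosses boundedly many coins, then $g$ can be taken computable. Hence $\mathit{guar}(H,\mathcal L_0)+\mathit{guar}(H,\mathcal L_1)\le1$.

*Proof:* Let $d_0,d_1,\dots$ list $\mathcal C$, and choose a rational $\rho$ with $p-\delta/2<\rho<p$. Start from the empty table. At each stage $j$, search for a blind extension that works at stage $j$ with probability greater than $\rho$. The search succeeds by Lemma (13) and the last sentence of Lemma (16). The union of the tables is a computable blind player $z$.

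Let $B$ be the event that infinitely many of these tables work. By Fatou's lemma, $\Pr(B)\ge\rho$. On $B$, the row of $H$ in its game with $z$ is infinite, clashes with $z$ infinitely often, and differs from every $d_i$. So for each $i$ we may choose $n_i$ such that

$$\Pr\big(B\text{ occurs and the row of }H\text{ begins with }d_i[n_i]\big)\le\delta2^{-i-2}.$$

Let $f$ be a total player who learns $\mathcal C$, and define

$$g(\tau)=\begin{cases}f(\tau)&\text{if }\tau\text{ extends }d_i[n_i]\text{ for some }i\le\mathit{length}(\tau),\\ z(\mathit{length}(\tau))&\text{otherwise.}\end{cases}$$

Against $d_i$, the player $g$ eventually behaves like $f$. Hence $g$ learns $\mathcal C$. On $B$, except for an event of probability at most $\delta/2$, the game of $H$ with $g$ is the same as its game with $z$. So $H$ fails to learn $g$ with probability at least $\rho-\delta/2>p-\delta$. This proves (a).

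If $H$ tosses boundedly many coins, only finitely many rows of $H$ occur on $B$. Each is an infinite computable sequence that differs from every $d_i$. Given programs for these rows, we can compute from $i$ a length $n_i$ at which all of them have departed from $d_i$. With this choice $g$ is computable, which proves (b). ■

Part (a) shows that Theorem (7)a belongs to recursion theory. No program can both follow the culture and lead all of its learners, if those learners may be arbitrary functions. Among learners who are themselves programs, an arbitrarily small risk is enough.
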